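\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\numberwithin{equation}{section}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bm}{\boldsymbol\mu}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{A short proof of relative ageing and likelihood ratio comparisons
for systems of independent proportional odds components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two series systems, each of $n$ independent components, whose
lifetimes follow the proportional odds model with a common absolutely
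continuous baseline and parameter vectors $\bl$ and $\bm$. Suppose that
$\sum\lambda_i\le\sum\mu_i$ and that no $\lambda_i$ lies strictly between
$\min_j\mu_j$ and $\max_j\mu_j$. A single polynomial division then shows
that the ratio of the hazard rate of the first system to that of the second
is decreasing and at least one. This statement contains all the relative
ageing and likelihood ratio theorems for series systems of Kundu, Hazra and
Nanda (2016), and its proof needs no Schur-convexity and no case analysis.
We also give short proofs of their remaining theorems on series and parallel
systems, and show that weak supermajorization of the parameters alone gives
the likelihood ratio order between the series systems.
\end{abstract}

\section{Introduction}

Stochastic comparison of order statistics from heterogeneous samples is a
well-developed part of reliability theory; Balakrishnan and Zhao (2013) give
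a survey. If $X_1,\ldots,X_n$ are component lifetimes, their minimum
$X_{1:n}$ is the lifetime of the series system and their maximum $X_{n:n}$ is
that of the parallel system. For such systems, Li and Li (2015) study the
likelihood ratio order between minima of Weibull samples, and Li and Li
(2016) study relative ageing under the proportional hazard rates,
proportional reversed hazard rates and scale models.

In the proportional odds (PO) model of Bennett (1983), the odds of survival
of a component are a constant multiple $\alpha>0$ of the baseline odds
$\bar F/F$. The survival function of the component is therefore
\begin{equation}\label{po}
\frac{\alpha\bar F(x)}{F(x)+\alpha\bar F(x)}.
\end{equation}
The same family was introduced by Marshall and Olkin (1997) as a way of
adding a parameter to a distribution.

Kundu, Hazra and Nanda (2016), referred to below as KHN, compare systems of
independent PO components. We regard as their main result the comparison of
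two multiple-outlier series systems in the relative ageing and likelihood
ratio orders (their Theorems 3.3, 3.6 and 3.8). Under majorization, they
differentiate the ratio of the hazard rates and prove, through partial
derivatives, that a resulting quotient is Schur-convex on a restricted set.
To reach weak supermajorization for nested parameters, they insert a third
system and use a majorization lemma together with a further theorem, proved
in two cases. Separated parameters and homogeneous components are handled by
two more arguments. Later work has treated dependent components, mainly in
the usual stochastic, hazard rate and reversed hazard rate orders; see Panja,
Kundu and Pradhan (2020), Arab, Hadjikyriakou and Oliveira (2026) and Torrado
(2026). We know of no simpler proof of the relative ageing results of KHN in
the literature.

In this paper all of those arguments are replaced by one identity. The
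hypotheses of KHN have a common feature: the parameters of one system lie in
a closed interval $[a,b]$, and those of the other avoid its interior. Under
this condition and an inequality between the sums of the parameters, dividing
$(t+a)(t+b)$ by $t+z$ makes the monotonicity of the hazard ratio visible term
by term. This is Theorem \ref{main}, and Corollary \ref{cor} shows that it
contains Theorems 3.3--3.9 of KHN. We also prove the other six theorems of
KHN, so that all thirteen are covered. In addition, Theorem \ref{lr} obtains
the likelihood ratio order between series systems from weak
supermajorization, without the multiple-outlier assumption.

The ingredients are classical. The change to the odds time scale is the
familiar link between the PO model and the log-logistic distribution. The use
of the sign of $(z-a)(z-b)$ is the device behind the variance bound of Bhatia
and Davis (2000), and is closely related to the Edmundson--Madansky chord
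bound (Madansky, 1959). Lemma \ref{tw}, which is not needed for the main
theorem, goes back to Tomi\'c and Weyl. Our contribution is to observe that
the remainder in the chord formula for $1/(t+z)$, suitably normalized, also
controls monotonicity in time.

Throughout, increasing and decreasing are meant in the weak sense, and sums
and products without limits run over $i=1,\ldots,n$.

\section{Definitions and preliminaries}

For $\boldsymbol u\in\mathbb R^n$, let $u_{(1)}\le\cdots\le u_{(n)}$ be its
ordered coordinates. We need three preorders on vectors (see Marshall, Olkin
and Arnold, 2011).

\begin{definition}
Let $\boldsymbol u,\boldsymbol v\in\mathbb R^n$. We write
\begin{enumerate}
\item[(i)] $\boldsymbol u\stackrel{w}{\succeq}\boldsymbol v$ (weak
supermajorization) if $\sum_{i=1}^j u_{(i)}\le\sum_{i=1}^j v_{(i)}$ for
$j=1,\ldots,n$;
\item[(ii)] $\boldsymbol u\stackrel{m}{\succeq}\boldsymbol v$ (majorization)
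if (i) holds with equality for $j=n$;
\item[(iii)] $\boldsymbol u\stackrel{p}{\succeq}\boldsymbol v$ ($p$-larger
order) if both vectors are positive and
$(\ln u_1,\ldots,\ln u_n)\stackrel{w}{\succeq}(\ln v_1,\ldots,\ln v_n)$.
\end{enumerate}
\end{definition}

For an absolutely continuous lifetime $U$, let $F_U$, $\bar F_U$ and $f_U$ be
its distribution function, survival function and density. Its hazard rate is
$r_U=f_U/\bar F_U$ and its reversed hazard rate is $\tilde r_U=f_U/F_U$. The
following orders are discussed in Shaked and Shanthikumar (2007), Sengupta
and Deshpande (1994) and KHN.

\begin{definition}
For absolutely continuous lifetimes $U$ and $V$, we write
\begin{enumerate}
\item[(i)] $U\le_{st}V$ if $\bar F_U\le\bar F_V$;
\item[(ii)] $U\le_{hr}V$ if $r_U\ge r_V$, and $U\le_{rhr}V$ if
$\tilde r_U\le\tilde r_V$;
\item[(iii)] $U\le_{lr}V$ if $f_U/f_V$ is decreasing;
\item[(iv)] $U\gtrsim_{hr}V$ ($V$ ages faster in hazard rate) if $r_U/r_V$ is
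decreasing;
\item[(v)] $U\lesssim_{rhr}V$ ($U$ ages faster in reversed hazard rate) if
$\tilde r_V/\tilde r_U$ is increasing.
\end{enumerate}
\end{definition}

The following assumptions are in force in all our theorems. The baseline $F$
is an absolutely continuous life distribution with density $f$. The lifetimes
$X_1,\ldots,X_n$ are independent and follow (\ref{po}) with positive
parameters $\bl=(\lambda_1,\ldots,\lambda_n)$. The lifetimes $Y_1,\ldots,Y_n$
are independent and follow (\ref{po}) with the same baseline and positive
parameters $\bm=(\mu_1,\ldots,\mu_n)$.

Where $F(x)$ is $0$ or $1$, all the distribution functions involved agree.
Elsewhere we put
\[
t=t(x)=\frac{F(x)}{\bar F(x)}\in(0,\infty),\qquad
h=h(x)=\frac{f(x)}{\bar F(x)^2}.
\]
Then $t$ is increasing in $x$, with derivative $h$ almost everywhere, and
(\ref{po}) reads $\bar F_{X_i}(x)=\lambda_i/(t+\lambda_i)$. Consequently
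\begin{equation}\label{comp}
r_{X_i}(x)=\frac{h}{t+\lambda_i},\qquad
\tilde r_{X_i}(x)=\frac{h}{t}\,\frac{\lambda_i}{t+\lambda_i}.
\end{equation}
Ratios of rates and of densities are taken on the set where $0<F(x)<1$ and
$f(x)>0$, which carries all the distributions involved. The factor $h$
cancels in every such ratio, so it suffices to prove monotonicity in $t>0$.

The next lemma is the Tomi\'c--Weyl inequality (see Marshall, Olkin and
Arnold, 2011, Chapter 4). We include its standard proof.

\begin{lem}\label{tw}
Let $\varphi$ be differentiable, convex and decreasing on an interval
containing the coordinates of $\boldsymbol u$ and $\boldsymbol v$. If
$\boldsymbol u\stackrel{w}{\succeq}\boldsymbol v$, then
$\sum\varphi(u_i)\ge\sum\varphi(v_i)$.
\end{lem}
\pf Put $c_i=-\varphi'(v_{(i)})$ and $c_{n+1}=0$, so that
$c_1\ge\cdots\ge c_{n+1}$. The tangent line inequality and summation by parts
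give
\[
\sum\bigl(\varphi(u_{(i)})-\varphi(v_{(i)})\bigr)
\ge\sum c_i(v_{(i)}-u_{(i)})
=\sum_{j=1}^n(c_j-c_{j+1})\sum_{i=1}^j(v_{(i)}-u_{(i)})\ge0 .
\]
\epf

\section{Series systems with PO component lifetimes}

Define
\[
S_{\bl}(t)=\sum\frac1{t+\lambda_i},\qquad
P_{\bl}(t)=\prod\Bigl(1+\frac{t}{\lambda_i}\Bigr),
\]
and note that $(\ln P_{\bl})'=S_{\bl}$. By independence and (\ref{comp}),
\begin{equation}\label{ser}
\bar F_{X_{1:n}}(x)=\frac1{P_{\bl}(t)},\qquad
r_{X_{1:n}}(x)=h\,S_{\bl}(t),\qquad
f_{X_{1:n}}(x)=h\,\frac{S_{\bl}(t)}{P_{\bl}(t)}.
\end{equation}
The same formulas hold for $Y_{1:n}$ with $\bm$ in place of $\bl$.

We begin with Theorems 3.1 and 3.2 of KHN, each of which is an instance of
Lemma \ref{tw}.

\begin{thm}\label{st}
If $\bl\stackrel{p}{\succeq}\bm$, then $X_{1:n}\le_{st}Y_{1:n}$.
\end{thm}
\pf Apply Lemma \ref{tw} to the logarithms of the parameters, with the convex
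decreasing function $\varphi(u)=\ln(1+te^{-u})$. It gives
$P_{\bl}\ge P_{\bm}$.\epf

\begin{thm}\label{hr}
If $\bl\stackrel{w}{\succeq}\bm$, then $S_{\bl}\ge S_{\bm}$, and hence
$X_{1:n}\le_{hr}Y_{1:n}$.
\end{thm}
\pf Apply Lemma \ref{tw} with $\varphi(z)=1/(t+z)$, $z>0$.\epf

We now come to the main theorem. Its proof uses none of the preceding
results, only the formulas (\ref{ser}).

\begin{thm}\label{main}
Let $a=\min_j\mu_j$ and $b=\max_j\mu_j$. Suppose that no $\lambda_i$ lies in
the open interval $(a,b)$ and that $\sum\lambda_i\le\sum\mu_i$. Then
\[
X_{1:n}\gtrsim_{hr}Y_{1:n},\qquad X_{1:n}\le_{hr}Y_{1:n},\qquad
X_{1:n}\le_{lr}Y_{1:n}.
\]
\end{thm}
\pf Let $q(z)=(z-a)(z-b)$, so that $q(\lambda_i)\ge0\ge q(\mu_i)$ for every
$i$. Polynomial division gives
\begin{equation}\label{key}
\frac{(t+a)(t+b)}{t+z}=t+a+b-z+\frac{q(z)}{t+z}.
\end{equation}
Summing (\ref{key}) over the parameters, we obtain
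\begin{align*}
B(t)&:=(t+a)(t+b)\,S_{\bm}(t)
 =\sum(t+a+b-\mu_i)-\sum\frac{|q(\mu_i)|}{t+\mu_i},\\
D(t)&:=(t+a)(t+b)\bigl(S_{\bl}(t)-S_{\bm}(t)\bigr)
 =\sum(\mu_i-\lambda_i)+\sum\frac{|q(\lambda_i)|}{t+\lambda_i}
 +\sum\frac{|q(\mu_i)|}{t+\mu_i}.
\end{align*}
The function $B$ is positive by definition. The right-hand sides show that
$B$ is increasing and that $D$ is nonnegative and decreasing. Hence
\[
\frac{r_{X_{1:n}}(x)}{r_{Y_{1:n}}(x)}=\frac{S_{\bl}(t)}{S_{\bm}(t)}
=1+\frac{D(t)}{B(t)}
\]
is decreasing and at least one, which proves the first two assertions. Since
$S_{\bl}\ge S_{\bm}$, the ratio $P_{\bm}/P_{\bl}$ is decreasing as well.
Therefore
$f_{X_{1:n}}/f_{Y_{1:n}}=(S_{\bl}/S_{\bm})(P_{\bm}/P_{\bl})$ is
decreasing.\epf

In the multiple-outlier model, with $n_1,n_2\ge1$ and $n_1+n_2=n$, the
parameter vectors have the form
\begin{equation}\label{mo}
\bl=(\underbrace{\alpha_1,\ldots,\alpha_1}_{n_1},
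\underbrace{\alpha_2,\ldots,\alpha_2}_{n_2}),\qquad
\bm=(\underbrace{\beta_1,\ldots,\beta_1}_{n_1},
\underbrace{\beta_2,\ldots,\beta_2}_{n_2}).
\end{equation}
The following corollary lists the situations considered by KHN.

\begin{coro}\label{cor}
Both $X_{1:n}\gtrsim_{hr}Y_{1:n}$ and $X_{1:n}\le_{lr}Y_{1:n}$ hold in each
of the following cases:
\begin{enumerate}
\item[(i)] (\ref{mo}) holds and $\bl\stackrel{m}{\succeq}\bm$;
\item[(ii)] (\ref{mo}) holds and
$\max\{\alpha_1,\alpha_2\}\le\min\{\beta_1,\beta_2\}$;
\item[(iii)] (\ref{mo}) holds with $\alpha_2=\beta_2=\eta$ and
$\alpha_1\le\min\{\eta,\beta_1\}$;
\item[(iv)] (\ref{mo}) holds, $\bl\stackrel{w}{\succeq}\bm$, and either
$\alpha_1\le\beta_1\le\beta_2\le\alpha_2$ or
$\alpha_1\ge\beta_1\ge\beta_2\ge\alpha_2$;
\item[(v)] $\bl$ is arbitrary and $\bm=(\mu,\ldots,\mu)$ with
$\mu\ge\frac1n\sum\lambda_i$.
\end{enumerate}
\end{coro}
\pf In every case $\sum\lambda_i\le\sum\mu_i$, so we need only check that
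$\bl$ avoids $(a,b)$. In (i), the partial sums with $j=1$, $n-1$ and $n$ give
$\min\{\alpha_1,\alpha_2\}\le a$ and $\max\{\alpha_1,\alpha_2\}\ge b$. In
(iv), these two inequalities are assumed. In (ii), both $\alpha_1$ and
$\alpha_2$ are at most $a$. In (iii), $\alpha_1\le a$ and
$\alpha_2\in\{a,b\}$. In (v), the interval is empty.\epf

\begin{remark}
Cases (i)--(v) give Theorems 3.3--3.7 of KHN, in that order. Their Theorem
3.8 is the likelihood ratio conclusion in (i) and (iv), and their Theorem 3.9
is that conclusion in (v). In (i), KHN also require $(\alpha_1,\alpha_2)$ and
$(\beta_1,\beta_2)$ to be ordered in the same direction. This requirement is
not needed, and the proof does not even use that $\bm$ takes only two values.
\end{remark}

In Theorem \ref{main}, the interval condition cannot be replaced by
majorization if relative ageing is to hold; see Counterexample \ref{cex}. For
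the likelihood ratio order, however, the hypothesis of Theorem \ref{hr} is
already enough.

\begin{thm}\label{lr}
If $\bl\stackrel{w}{\succeq}\bm$, then $X_{1:n}\le_{lr}Y_{1:n}$.
\end{thm}
\pf Let $Q_{\bl}=-S_{\bl}'=\sum(t+\lambda_i)^{-2}$. Lemma \ref{tw}, applied
with $(t+z)^{-1}$ and with $(t+z)^{-2}$, gives $S_{\bl}\ge S_{\bm}$ and
$Q_{\bl}\ge Q_{\bm}$. Also $Q_{\bm}\le S_{\bm}^2\le S_{\bl}S_{\bm}$. Hence
\[
-\frac{d}{dt}\ln\frac{S_{\bl}/P_{\bl}}{S_{\bm}/P_{\bm}}
=S_{\bl}-S_{\bm}+\frac{Q_{\bl}}{S_{\bl}}-\frac{Q_{\bm}}{S_{\bm}}
\ge(S_{\bl}-S_{\bm})\Bigl(1-\frac{Q_{\bm}}{S_{\bl}S_{\bm}}\Bigr)\ge0,
\]
and the result follows from (\ref{ser}).\epf

\section{Parallel systems with PO component lifetimes}

For a parallel system, independence and (\ref{comp}) give
\begin{equation}\label{par}
F_{X_{n:n}}(x)=\prod\frac{t}{t+\lambda_i},\qquad
\tilde r_{X_{n:n}}(x)=\frac ht\sum\frac{\lambda_i}{t+\lambda_i}
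=h\Bigl(\frac nt-S_{\bl}(t)\Bigr).
\end{equation}
The last expression shows that Theorem 4.1 of KHN, stated next, is the same
inequality as their hazard rate theorem for series systems.

\begin{thm}
If $\bl\stackrel{w}{\succeq}\bm$, then $X_{n:n}\le_{rhr}Y_{n:n}$.
\end{thm}
\pf Insert $S_{\bl}\ge S_{\bm}$, from Theorem \ref{hr}, into
(\ref{par}).\epf

The comparison with a homogeneous system, Theorem 4.2 of KHN, reduces to
Jensen's inequality.

\begin{thm}
If $\bm=(\mu,\ldots,\mu)$ with $\mu=(\prod\lambda_i)^{1/n}$, then
$X_{n:n}\ge_{st}Y_{n:n}$.
\end{thm}
\pf The function $u\mapsto\ln(t+e^u)$ is convex, so
$\prod(t+\lambda_i)\ge(t+\mu)^n$. By (\ref{par}),
$F_{X_{n:n}}\le F_{Y_{n:n}}$.\epf

Theorems 4.3 and 4.4 of KHN concern the model (\ref{mo}) with
$\alpha_1\le\alpha_2=\eta=\beta_2\le\beta_1$. Both are contained in the next
result, which uses a linear multiplier in place of the quadratic one in
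(\ref{key}).

\begin{thm}
If $\lambda_i\le\eta\le\mu_i$ for some $\eta$ and all $i$, then
$X_{n:n}\lesssim_{rhr}Y_{n:n}$ and $X_{n:n}\le_{lr}Y_{n:n}$.
\end{thm}
\pf The function $(t+\eta)/(t+z)=1+(\eta-z)/(t+z)$ is increasing in $t$ for
$z\ge\eta$ and decreasing in $t$ for $0<z\le\eta$. Hence
\[
\frac{\tilde r_{Y_{n:n}}(x)}{\tilde r_{X_{n:n}}(x)}
=\frac{\sum\mu_i\,(t+\eta)/(t+\mu_i)}{\sum\lambda_i\,(t+\eta)/(t+\lambda_i)}
\]
is increasing. So is
$F_{Y_{n:n}}(x)/F_{X_{n:n}}(x)=\prod(t+\lambda_i)/(t+\mu_i)$, because
$\lambda_i\le\mu_i$. The product of these two ratios is
$f_{Y_{n:n}}/f_{X_{n:n}}$.\epf

\section{Examples and counterexamples}

\subsection{An example}

Theorem \ref{main} also applies when neither system has the multiple-outlier
form.

\begin{example}
Take $\bl=(1,2,6,7)$ and $\bm=(3,4,5,6)$, so that $a=3$ and $b=6$. Then
$r_{X_{1:4}}/r_{Y_{1:4}}=1+D/B$, where
\[
D(t)=2+\frac{10}{t+1}+\frac4{t+2}+\frac4{t+7}+\frac2{t+4}+\frac2{t+5},\qquad
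B(t)=4t+18-\frac2{t+4}-\frac2{t+5}.
\]
The ratio decreases to one, whatever the baseline.\hfill$\Box$
\end{example}

\subsection{A counterexample}

Majorization alone does not give relative ageing once $\bl$ takes three
distinct values.

\begin{counterexample}\label{cex}
Take $\bar F(x)=e^{-x}$, $\bl=(1,4,8)$ and $\bm=(1,6,6)$. Then
$\bl\stackrel{m}{\succeq}\bm$, but $\lambda_2=4$ lies in $(a,b)=(1,6)$. At
$t=0$ we have $S_{\bl}/S_{\bm}=33/32$ and
\[
\frac{d}{dt}\ln\frac{S_{\bl}}{S_{\bm}}
=\frac{Q_{\bm}}{S_{\bm}}-\frac{Q_{\bl}}{S_{\bl}}
=\frac{19}{24}-\frac{69}{88}=\frac1{132}>0,
\]
whereas $S_{\bl}/S_{\bm}\to1$ as $t\to\infty$. Thus
$r_{X_{1:3}}/r_{Y_{1:3}}$ is not monotone, although $X_{1:3}\le_{lr}Y_{1:3}$
by Theorem \ref{lr}.\hfill$\Box$
\end{counterexample}

\section{Conclusion}

For independent PO components with a common baseline, the relative ageing and
likelihood ratio theorems of KHN on series systems all follow from the
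identity (\ref{key}). The role of the multiple-outlier assumption, together
with the other conditions of KHN, is to keep the parameters of one system out
of the open interval spanned by those of the other. Their remaining theorems
reduce to one-variable convexity or monotonicity on the odds time scale. For
series systems the likelihood ratio order holds under weak supermajorization
alone, while relative ageing does not. We have not characterized all pairs
$(\bl,\bm)$ for which the relative ageing order holds.

\section*{References}
\begin{description}
\item Arab, I., Hadjikyriakou, M. and Oliveira, P.E. (2026). Stochastic
ordering of dependent systems under transformation models and Archimedean
copulas. arXiv:2604.26026.
\item Balakrishnan, N. and Zhao, P. (2013). Ordering properties of order
statistics from heterogeneous populations: a review with an emphasis on some
recent developments. \emph{Probability in the Engineering and Informational
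Sciences}, 27, 403--443.
\item Bennett, S. (1983). Analysis of survival data by the proportional odds
model. \emph{Statistics in Medicine}, 2, 273--277.
\item Bhatia, R. and Davis, C. (2000). A better bound on the variance.
\emph{American Mathematical Monthly}, 107, 353--357.
\item Kundu, P., Hazra, N.K. and Nanda, A.K. (2016). Reliability study of
series and parallel systems of heterogeneous component lifetimes following
proportional odds model. arXiv:1612.00571. (Statements and numbering refer to
the revised version bearing this title.)
\item Li, C. and Li, X. (2015). Likelihood ratio order of sample minimum from
heterogeneous Weibull random variables. \emph{Statistics and Probability
Letters}, 97, 46--53.
\item Li, C. and Li, X. (2016). Relative ageing of series and parallel
systems with statistically independent and heterogeneous component lifetimes.
\emph{IEEE Transactions on Reliability}, 65, 1014--1021.
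\item Madansky, A. (1959). Bounds on the expectation of a convex function of
a multivariate random variable. \emph{Annals of Mathematical Statistics}, 30,
743--746.
\item Marshall, A.W. and Olkin, I. (1997). A new method for adding a
parameter to a family of distributions with application to the exponential
and Weibull families. \emph{Biometrika}, 84, 641--652.
\item Marshall, A.W., Olkin, I. and Arnold, B.C. (2011). \emph{Inequalities:
Theory of Majorization and Its Applications}, 2nd ed. Springer, New York.
\item Panja, A., Kundu, P. and Pradhan, B. (2020). Stochastic comparisons of
lifetimes of series and parallel systems with dependent and heterogeneous
components. arXiv:2002.04271.
\item Sengupta, D. and Deshpande, J.V. (1994). Some results on the relative
ageing of two life distributions. \emph{Journal of Applied Probability}, 31,
991--1003.
\item Shaked, M. and Shanthikumar, J.G. (2007). \emph{Stochastic Orders}.
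Springer, New York.
\item Torrado, N. (2026). Comparing the reliability of coherent systems with
heterogeneous, dependent and distribution-free components. arXiv:2610.06869.
\end{description}

\end{document}
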